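# Removing the proximal average bias costs a second logarithm in composite penalty regularized empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal average (PA) methods handle a composite penalty by averaging the proximal maps of its components. With a constant step size they converge linearly, but to a surrogate minimizer that moves with the step size. This paper asks whether the linear rate can be carried over to the original problem when the surrogate minimizer is a bounded power series in the step size. We show that it cannot, and determine the dimension-free complexity up to a doubly logarithmic factor. For a loss with condition number $\kappa$, every deterministic algorithm needs $\Omega(\sqrt\kappa\log^2(1/\epsilon)/\log\log(1/\epsilon))$ gradient and proximal evaluations to reach a small error $\epsilon$. This holds already for two penalties and a semialgebraic loss. Conversely, $O(\sqrt\kappa\log^2(1/\epsilon))$ evaluations suffice, by a fixed linear combination of independent PA runs. The bounds previously available for this class were linear in $\log(1/\epsilon)$ from below and polynomial in $1/\epsilon$ from above.

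**Keywords** Composite regularizer · Proximal average · Oracle complexity · Richardson extrapolation

## 1 Introduction

Structured models in empirical risk minimization (ERM) are often obtained by adding several nonsmooth penalties to a smooth loss. Overlapping group lasso and graph-guided fused lasso are standard examples. Each component has a simple proximal map, while their sum generally has none in closed form. Algorithms therefore access the components separately.

Separate access is expensive in the worst case. Even under strong convexity, it requires a number of proximal evaluations polynomial in $1/\epsilon$ (Woodworth and Srebro 2016). Splitting methods such as the alternating direction method of multipliers (ADMM) recover a linear rate under further structure, for instance for piecewise linear-quadratic objectives (Yang and Han 2016).

Proximal average (PA) is a simpler alternative that keeps no dual variables. Yu (2013) combined it with accelerated gradient descent, giving PA-APG. Cheung and Lou (2017) combined it with the incremental method SAGA, giving IncrePA. For strongly convex losses, IncrePA converges linearly to the minimizer $\hat x(\eta)$ of a surrogate determined by the step size $\eta$. The usual way to approach the true minimizer is to take $\eta$ small, or to decrease it gradually (Shen et al. 2017). Both choices lead back to polynomial complexity.

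A bias that depends regularly on a parameter can also be removed by extrapolation. Bach (2021) applies this idea to the smoothing of polyhedral functions. Under a constraint qualification, he obtains rates arbitrarily close to $O(1/t^2)$ after $t$ iterations. Extrapolation of fractional power series is also a classical tool for singular polynomial systems (Morgan et al. 1992).

These facts suggest a question about the path $\eta\mapsto\hat x(\eta)$. Every point on it can be computed at a linear rate. Suppose also that the path is a bounded power series on the whole admissible range of step sizes. *Can its endpoint be computed at a linear rate that does not depend on the dimension?* Plain extrapolation uses about $\log(1/\epsilon)$ runs of about $\log(1/\epsilon)$ iterations each. Since the runs solve closely related problems, one would expect warm starts or dual variables to remove one of the two logarithms.

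Our main result (Theorem 2) shows that no deterministic algorithm can do so. We complement it with an extrapolation scheme (Theorem 1) that applies to both IncrePA and PA-APG. The two bounds have the same dependence on the condition number and differ by a factor $\log\log(1/\epsilon)$ (Theorem 3).

Section 2 fixes the setting, and Sect. 3 recalls the facts about PA that we use. Section 4 gives the upper bound and Sect. 5 the lower bound. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean norm of real or complex vectors and for the Frobenius norm of matrix variables. Logarithms are natural. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The proximal map is $P_h^\eta(x)=\arg\min_y\{h(y)+\|x-y\|^2/(2\eta)\}$.

We study

$$\min_{x\in\mathbb R^d}F(x)=l(x)+r(x)=\frac1n\sum_{i=1}^n l_i(x)+\sum_{k=1}^K\alpha_kr_k(x),\qquad \alpha_k>0,\quad\sum_k\alpha_k=1.\tag{1}$$

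**Assumption 1** Each $l_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient.

**Assumption 2** Each $r_k$ is convex and $M_k$-Lipschitz. We put $\bar M^2=\sum_k\alpha_kM_k^2$.

The minimizer of (1) is denoted by $x^*$.

**Oracle model** A query is a pair $(x,\eta)$ with $\eta>0$. Its answer consists of $l(x)$, $\nabla l(x)$, and $r_k(x)$ and $P^\eta_{r_k}(x)$ for all $k$. A deterministic algorithm knows $d,L,\mu$ and the $\alpha_k$. Its queries and output are arbitrary functions of the earlier answers. Memory and arithmetic are unrestricted.

## 3 Overview of PA and PA-based methods

### 3.1 Proximal average

**Lemma 1** (Bauschke et al. 2008; Yu 2013) *For each $\eta>0$ there is a convex function $\hat r_\eta$ with $P^\eta_{\hat r_\eta}=\sum_k\alpha_kP^\eta_{r_k}$ and $0\le r-\hat r_\eta\le\eta\bar M^2/2$.*

Let $\hat x(\eta)$ minimize $l+\hat r_\eta$. We call $\eta\mapsto\hat x(\eta)$ the *PA path*. The point $\hat x(\eta)$ is the unique solution of

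$$x=\sum_k\alpha_kP^\eta_{r_k}\big(x-\eta\nabla l(x)\big).\tag{2}$$

Lemma 1 gives $F(\hat x(\eta))-F(x^*)\le\eta\bar M^2/2$, and hence

$$\|\hat x(\eta)-x^*\|\le\bar M\sqrt{\eta/\mu}.\tag{3}$$

### 3.2 Linear convergence to the surrogate minimizer

IncrePA is SAGA applied to $l+\hat r_\eta$. By PA-APG we mean one proximal gradient step on this surrogate, followed by the accelerated method with constant momentum.

**Lemma 2** *After initialization at $x^0$ and $t$ iterations,*

$$\mathbb E\|x^t-\hat x(\eta)\|^2\le\frac{2}{\eta\mu}\,e^{-\rho t}\,\|x^0-\hat x(\eta)\|^2,\tag{4}$$

*where $\rho=\eta\mu$ for IncrePA with $\eta\le1/(2(\mu n+L))$, and $\rho=\sqrt{\eta\mu}$ for PA-APG with $\eta\le1/L$.*

For IncrePA, apply Corollary 1 of Defazio et al. (2014) with the smoothness constant enlarged to match $\eta$. Its prefactor is at most $1+n/2\le2/(\eta\mu)$. For PA-APG, apply Theorem 10.42 of Beck (2017). The initial step leaves an objective gap of at most $\|x^0-\hat x(\eta)\|^2/(2\eta)$ and does not increase the distance to $\hat x(\eta)$.

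## 4 Extrapolated proximal average for ERM with convex composite penalty

### 4.1 Regular PA paths

**Definition 1** Let $p\ge1$ be an integer. The PA path is *$(p,R,B)$-regular* if

$$\hat x(\eta)=x^*+\sum_{j\ge1}c_j\eta^{j/p}\quad(0<\eta\le R),\qquad\sum_{j\ge1}\|c_j\|R^{j/p}\le B.\tag{5}$$

**Lemma 3** *If each of $l,r_1,\dots,r_K$ is semialgebraic or real analytic, then the PA path is $(p,R,B)$-regular for some $p,R,B$.*

*Proof* By (3), all points occurring in (2) for $\eta\le1$, including the proximal points, lie in the interior of a fixed cube. The restrictions of the functions to this cube are globally subanalytic. Equation (2) defines the graph of the path from them by a first-order formula. Each coordinate of the path is therefore a bounded globally subanalytic function of one variable. Such a function is a convergent power series in some $\eta^{1/p}$ near $0^+$ (van den Dries and Miller 1996). Take a common $p$. The constant term is $x^*$ by (3). □

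This covers the ridge-regularized square, logistic and smoothed hinge losses with overlapping group lasso or graph-guided fused lasso penalties.

### 4.2 The extrapolation scheme

Let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$. For an integer $m\ge1$, put

$$\mathcal A_m=\Big\{\tfrac jp:\ j,p\ge1\text{ integers},\ \tfrac jp\le\tfrac m{64p^6}\Big\},\qquad D_a=\big\lceil(1-e^{-a/m})^{-1/2}\big\rceil,$$

$$Q(y)=\prod_{a\in\mathcal A_m}\mathcal T_{D_a}\Big(1-\Big(1-\cos\frac{\pi}{2D_a}\Big)\frac{1-y}{1-e^{-a/m}}\Big)=\sum_{i=0}^m\gamma_iy^i.\tag{6}$$

The Appendix checks that $\deg Q\le m$. Placing each zero with its own bounded Chebyshev factor is an idea from Sherstov (2020).

**Algorithm 1** ExtraPA

**Input:** $\eta$ (largest step size); $m$ (order); $t$ (run length); $x^0$.

1. **for** $i=0,\dots,m$ **do**
2. &emsp;Run IncrePA or PA-APG from $x^0$ with step size $\eta e^{-i/m}$ for $t$ iterations, obtaining $\tilde x_i$;
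3. **end for**
4. **return** $\tilde x=\sum_i\gamma_i\tilde x_i$.

The weights do not depend on the problem, and the sum can be accumulated in one vector.

### 4.3 Analysis of ExtraPA

**Theorem 1** *Suppose the PA path is $(p,R,B)$-regular and $\|x^0-x^*\|\le B$. Let $\eta\le R/2$ be admissible in Lemma 2, with rate $\rho$, and take $t=\lceil\frac e\rho(8m+\log\frac{2e}{\eta\mu})\rceil$. Then*

$$\big(\mathbb E\|\tilde x-x^*\|^2\big)^{1/2}\le2B\,2^{-m/(64p^6)}.$$

*Thus an error $\epsilon\le B$ is reached in $O\big(\rho^{-1}m(m+\log\frac1{\eta\mu})\big)$ iterations in total, with $m=\lceil64p^6\log_2(2B/\epsilon)\rceil$.*

For a fixed problem this is $O(\log^2(1/\epsilon))$, with problem-dependent constants. We have not optimized the power of $p$.

## 5 A lower bound for analytic PA paths

We now turn to the most favorable case. There are no fractional powers, and the series converges for all step sizes up to $1/L$.

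**Definition 2** The class $\mathcal C(\kappa)$ consists of the problems (1) with $L/\mu\le\kappa$, $\|x^*\|\le1$, and a $(1,1/L,1)$-regular PA path. Let $\mathcal N(\kappa,\epsilon)$ be the least number of queries with which, in every dimension, some deterministic algorithm finds a point within $\epsilon$ of $x^*$ for all problems in $\mathcal C(\kappa)$.

### 5.1 The base problem

Fix $\kappa\ge24$ and a large integer $T\ge\kappa$. Put

$$L=6,\quad\mu=6/\kappa,\quad\Delta=(T\sqrt\mu\log T)^{1/2},\quad m=\lceil\Delta/\log T\rceil,\quad\sigma=T^{-10}.\tag{7}$$

The variable is $x=(s,Y,z,x')$. Here $s$ is a scalar, $Y$ has rows $Y_0,\dots,Y_T\in\mathbb R^{m+1}$, and $z\in\mathbb R^{T+1}$ has standard basis $e_0,\dots,e_T$. The block $x'\in\mathbb R^T$ is padding and is omitted when it is zero. The penalties have weights $\alpha_1=\alpha_2=1/2$ and are

$$r_1(x)=4\Big(\tfrac12\sum_{j\text{ even}}(z_j-z_{j+1})^2\Big)^{1/2},\qquad r_2(x)=4\Big(s^2+\tfrac12\sum_{j\text{ odd}}(z_j-z_{j+1})^2\Big)^{1/2},\tag{8}$$

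where $0\le j<T$. They are grouped fused lasso penalties on a path graph.

Let $h_0,\dots,h_T$ be the extremal points of $\mathcal T_T$, mapped affinely onto $[2\mu,1]$. Let $v(s)=(1,s,\dots,s^m)$. Fix a $C^2$ piecewise polynomial $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For a small $\beta>0$ chosen later, the base loss is

$$l^0(x)=\tfrac12(s-1)^2+\tfrac12\sum_jh_j\|Y_j\|^2+\tfrac12\|z-\beta e_0\|^2+\tfrac12\|x'\|^2+\chi(\|x\|^2)\,\varphi(s,Y),\tag{9}$$

$$\varphi(s,Y)=\sum_j\Big(\frac{\sigma^2}{2h_j}\|v(s)\|^2-\sigma\langle v(s),Y_j\rangle\Big).$$

Where $\chi=1$, the second and last terms of (9) add up to

$$\tfrac12\sum_jh_j\|Y_j-\bar Y_j(s)\|^2,\qquad\bar Y_j(s)=\sigma v(s)/h_j.\tag{10}$$

Each block has one role.

- The scalar $s$ equals $\eta/(1+\eta)$ along the PA path. Through it, the loss can respond to the step size.
- The block $z$ is a chain whose end cannot be reached in fewer than $T$ queries. However, its PA path has poles very close to $\eta=0$, so the base problem is not in $\mathcal C(\kappa)$.
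- The block $Y$ keeps the queries away from the PA path, except near at most $m$ step sizes.

After the algorithm has finished, we modify the loss along the path so as to cancel the poles. The modification vanishes at those $m$ step sizes, and it can be extended to the whole space without changing any oracle answer.

### 5.2 Related work

Taking $r=0$ gives the classical bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ for $\mathcal C(\kappa)$ (Nemirovsky and Yudin 1983). The rotation argument and the use of Chebyshev polynomials below come from that theory; see also Nemirovsky (1992). Splitting a chain between two proximal oracles is as in Woodworth and Srebro (2016). Hard functions have previously been built by interpolation, for example by Drori and Taylor (2022). Our degree count is a form of the McMillan degree bound from linear systems theory. The new step is to make a hard problem's path analytic after the queries are known.

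### 5.3 Analysis of the lower bound

**Theorem 2** *There are absolute constants $C,T_0$ with the following property. For $\kappa\ge24$ and $T\ge\max(\kappa,T_0)$, there is a dimension $d=O(T^{3/2})$ in which every deterministic algorithm making fewer than $T$ queries has, on some problem in $\mathcal C(\kappa)$,*

$$\|x_{\rm out}-x^*\|\ge\exp\Big(-C\sqrt{T\log T/\sqrt\kappa}\Big).$$

*The problem is semialgebraic, with $n=1$, $K=2$ and $M_1,M_2\le L$.*

**Theorem 3** *There are absolute constants $c_1,C_1>0$ such that, for $\kappa\ge24$ and $\log(1/\epsilon)\ge\max(\kappa,C_1)$,*

$$c_1\sqrt\kappa\,\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\ \le\ \mathcal N(\kappa,\epsilon)\ \le\ C_1\sqrt\kappa\,\log^2(1/\epsilon).$$

*Proof* For the upper bound, use Theorem 1 with PA-APG, $x^0=0$ and $\eta=1/(2L)$. Each iteration takes two queries.

For the lower bound, put $\ell=\log(1/\epsilon)$ and $T=\lceil c_1\sqrt\kappa\,\ell^2/\log\ell\rceil$. Choose $c_1$ small and then $C_1$ large. Then $\max(\kappa,T_0)\le T\le\ell^3$ and $C\sqrt{T\log T/\sqrt\kappa}<\ell$. Theorem 2 applies. □

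### 5.4 Discussion

*Remark 1* The lower bound covers linearized ADMM, primal–dual methods, adaptive step sizes, warm starts and quasi-Newton updates. In the worst case over $\mathcal C(\kappa)$, none improves on independent PA runs by more than a factor $O(\log\log(1/\epsilon))$. By strong convexity, Theorem 2 also bounds the objective gap from below.

*Remark 2* Two penalties are needed, since PA is exact for $K=1$. The dimension must also grow, since cutting-plane methods converge linearly in fixed dimension. For fixed $\kappa$, our dimension is only polylogarithmic in $1/\epsilon$.

*Remark 3* We do not close the $\log\log(1/\epsilon)$ gap, and Theorem 2 does not cover randomized algorithms. Theorem 1 is an exact-arithmetic statement. Its weights can be exponentially large in $m$, and the radius $R$ in Lemma 3 can be small. We have run no experiments and make no claim about practical speed.

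## 6 Conclusion

We have studied the cost of passing from the PA surrogate to the original composite problem. An analytic PA path reduces the dimension-free complexity from polynomial to polylogarithmic, but does not permit a deterministic linear rate. The exponent of $\log(1/\epsilon)$ is exactly two, and extrapolating unmodified PA runs attains it.

## Appendix: Proof of Theorems 1 and 2

### Proof of Theorem 1: Upper bound

Since $1-\cos\frac\pi{2D_a}\le\frac{\pi^2}{8D_a^2}\le2(1-e^{-a/m})$, each Chebyshev argument in (6) lies in $[-1,1]$ when $y\in[0,1]$. Therefore

$$Q(1)=1,\qquad|Q|\le1\ \text{ on }[0,1],\qquad Q(e^{-a/m})=0\ \text{ for }a\in\mathcal A_m.$$

For $a\in\mathcal A_m$ we have $m/a\ge64$, so $D_a\le1+\sqrt{2m/a}\le2\sqrt{m/a}$. Hence

$$\deg Q\le\sum_{p\ge1}\ \sum_{1\le j\le m/(64p^5)}2\sqrt{mp/j}\le\sum_{p\ge1}\frac m{2p^2}<m.$$

Bernstein's growth inequality gives $|Q(y)|\le(3+\sqrt8)^m$ for $|y|=1$. By Parseval's identity, $\sum_i|\gamma_i|\le\sqrt{m+1}\,6^m\le9^m$.

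Put $\eta_i=\eta e^{-i/m}$. By (5),

$$\sum_i\gamma_i\hat x(\eta_i)-x^*=\sum_{j\ge1}c_j\eta^{j/p}Q(e^{-j/(pm)}).$$

Only terms with $j/p>m/(64p^6)$ remain. As $\eta\le R/2$, this vector has norm at most $B\,2^{-m/(64p^6)}$.

Each run starts within $2B$ of its limit, and has step size at least $\eta/e$ and rate at least $\rho/e$. By (4), its root mean square error is at most $2Be^{-4m}$. By Minkowski's inequality, the runs add at most $2B\,9^me^{-4m}\le B\,2^{-m}$ to the error. □

### Proof of Theorem 2: Lower bound

Throughout, $T$ exceeds a sufficiently large absolute constant. From (7),

$$\frac1T\le\mu\le\frac14,\quad m\le\sqrt T,\quad\log T\le\Delta,\quad m\log T\le2\Delta,\quad\frac{T\sqrt\mu}{m+1}\le\Delta.\tag{11}$$

In particular, $d=O(T^{3/2})$.

For complex $|s|\le1$, the vectors $v,v',v''$ have norm at most $T^2$. Thus $\|\bar Y(s)\|$ and $\|\bar Y'(s)\|$ are $O(T^{-6})$. On the real unit ball, $\varphi$ and its first two derivatives are also $O(T^{-6})$. It follows that, on all of $\mathbb R^d$,

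$$\tfrac32\mu I\preceq\nabla^2l^0\preceq(1+\tfrac12\mu)I.\tag{12}$$

Write $r_k(x)=4\|N_kx\|$, where $N_1,N_2$ are orthogonal projectors, and put $W=(N_1+N_2)/2$. The matrix $W$ equals $1/2$ on $s$ and zero on $Y$ and $x'$. On $z$ it is one quarter of the path Laplacian, with eigenvalues $\sin^2\frac{\pi i}{2(T+1)}$ for $0\le i\le T$. So every nonzero eigenvalue of $W$ lies in $[(T+1)^{-2},1)$. A subscript $[\lambda]$ denotes the component of a vector in the eigenspace of $\lambda$.

We prepare three lemmas. The first describes where the queries can lie. We pad the algorithm to $T-1$ queries and treat its output as a last query $x^{(T)}$.

**Lemma 4** *Let $\tau=\sigma3^{-m}e^{-4\Delta}$. For every $\beta$ and every deterministic algorithm, the base problem can be rotated so that the queries, written in the coordinates of (9), satisfy the following.*

*(a) $\langle z^{(T)},e_T\rangle=0$.*

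*(b) There is a monic polynomial $q$ of degree at most $m$, with all its zeros in $[0,1]$, such that*

$$\|\bar Y(s)-Y^{(t)}\|\ge\tau|q(s)|\qquad(0\le s\le1,\ 1\le t\le T).\tag{13}$$

*Proof* Let $E=\{x'=0\}$. Let $\mathcal K_0\subset E$ be spanned by the $s$-axis, by $e_0$, and by the matrices $Y$ with identical rows. Let $N_0$ multiply $Y_j$ by $h_j-1$ and annihilate the other blocks. Then $l^0(x)-\frac12\langle x,N_0x\rangle$ depends only on $\|x\|$ and on the projection of $x$ onto $\mathcal K_0$. Consequently, if the problem is rotated by an orthogonal $U$ that fixes $\mathcal K_0$ pointwise, the answer at $(x,\eta)$ is determined by the query and the three vectors $UN_iU^\top x$.

We construct $U$ as the queries arrive. Suppose it is defined as an isometry on $\mathcal K_{t-1}$. Let $\bar x^{(t)}\in\mathcal K_{t-1}$ be such that $U\bar x^{(t)}$ is the projection of the $t$-th query onto $U\mathcal K_{t-1}$. Put

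$$\mathcal K_t=\mathcal K_{t-1}+\operatorname{span}\{N_i\bar x^{(t)}:i=0,1,2\}\subset E.$$

Extend $U$ isometrically so that the image of $\mathcal K_t\ominus\mathcal K_{t-1}$ is orthogonal to the first $t$ queries. This is possible because $d=\dim E+T$. Answer using the vectors $UN_i\bar x^{(t)}$.

At the end, extend $U$ to $E$ in the same way, and then to $\mathbb R^d$. In the rotated coordinates, the $E$-component of the $t$-th query is exactly $\bar x^{(t)}$. All answers were therefore correct. The $z$-blocks of $\mathcal K_t$ lie in $\operatorname{span}\{e_0,\dots,e_t\}$, which proves (a).

For (b), let $\mathcal P_0$ be the space of constant polynomials with values in $\mathbb R^{m+1}$, and let $u_0,\dots,u_m$ be its standard basis. By induction, there are vector polynomials $p_t\in\mathcal P_{t-1}$ with

$$Y_j^{(t)}=p_t(h_j),\qquad\text{where }\ \mathcal P_t=\mathcal P_{t-1}+\mathbb R\cdot h\,p_t(h).$$

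We claim that the determinant of any $m+1$ elements of $\mathcal P_t$ has degree at most $t$ in $h$. Expand it by multilinearity. Terms containing the column $hp_t$ twice vanish. A term containing it once is a multiple of $h$ times a determinant with all columns in $\mathcal P_{t-1}$. The claim follows by induction.

Let $Z_i$ be the matrix with rows $u_i/h_j$, so that $\bar Y(s)=\sigma\sum_is^iZ_i$. Let $\mathcal Y=\operatorname{span}\{Y^{(t)}:t\le T\}$ and $\delta=\max_i\operatorname{dist}(Z_i,\mathcal Y)$. The projection of $Z_i$ onto $\mathcal Y$ has rows $\tilde p_i(h_j)$ for some $\tilde p_i\in\operatorname{span}\{p_t\}$. Consider

$$D(h)=\det\big(u_0-h\tilde p_0(h),\dots,u_m-h\tilde p_m(h)\big).$$

Its columns lie in $\mathcal P_T$, so $\deg D\le T$. Also $D(0)=1$, and Hadamard's inequality gives $|D(h_j)|\le\delta^{m+1}$.

The Lagrange basis polynomials of the nodes $h_j$ alternate in sign at $0$. Their absolute values there sum to $\mathcal T_T(\frac{1+2\mu}{1-2\mu})$. Hence

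$$1\le\delta^{m+1}\Big(\frac{1+\sqrt{2\mu}}{1-\sqrt{2\mu}}\Big)^T\le\delta^{m+1}e^{4T\sqrt\mu},$$

and $\delta\ge e^{-4\Delta}$ by (11).

Choose a unit $\xi\perp\mathcal Y$ with $\langle\xi,Z_i\rangle=\delta$ for some $i$. Factor

$$q_0(s)=\sum_i\langle\xi,Z_i\rangle s^i=a\prod_j(s-\zeta_j).$$

One coefficient equals $\delta$, so $\delta\le|a|\prod_j(1+|\zeta_j|)$. Let $s_j$ be the point of $[0,1]$ nearest to $\zeta_j$. For $s\in[0,1]$,

$$|s-\zeta_j|\ge\tfrac13(1+|\zeta_j|)\,|s-s_j|.$$

Indeed, use $|s-\zeta_j|\ge|s-s_j|$ if $|\zeta_j|\le2$, and $|s-\zeta_j|\ge|\zeta_j|-1$ otherwise. With $q=\prod_j(s-s_j)$ we get $|q_0|\ge\delta3^{-m}|q|$ on $[0,1]$. Since $\langle\xi,\bar Y(s)-Y^{(t)}\rangle=\sigma q_0(s)$, this proves (13). □

The second lemma cancels the poles with a multiple of $q$. Put $\theta=\eta/(1+\eta)$, $\phi_0=1$, and for $\lambda>0$,

$$\phi_\lambda(\theta)=\frac{(1-\lambda)\theta}{\lambda+(1-2\lambda)\theta}=\frac{(1-\lambda)\eta}{\lambda+(1-\lambda)\eta}.\tag{14}$$

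Note that $\phi_{1/2}(\theta)=\theta$. For an eigenvalue $0<\lambda<1/3$, the pole of $\phi_\lambda$ is $\theta_\lambda=-\lambda/(1-2\lambda)\in(-1,-(T+1)^{-2}]$. Define

$$b=\sum_{0<\lambda<1/3}\frac{(e_0)_{[\lambda]}}{q(\theta_\lambda)},\qquad\bar z(\theta)=\sum_\lambda\phi_\lambda(\theta)\,\big(e_0-q(\theta)b\big)_{[\lambda]}.\tag{15}$$

**Lemma 5** *There is an absolute $C_0$ such that $A=e^{C_0\Delta}$ satisfies $A\ge1/\tau$ and the following holds. For every monic $q$ of degree at most $m$ with all zeros in $[0,1]$, the function $\bar z$ is holomorphic on $|\theta|<1$ and $\|b\|\le A$. On $|\theta|\le1/2$, the functions $qb$ and $\bar z$ and their first two derivatives are bounded by $A$.*

*Proof* The zeros of $q$ are nonnegative, so $|q(\theta_\lambda)|\ge(T+1)^{-2m}$ and $\|b\|\le(T+1)^{2m}$. On the unit disc, $|q|\le2^m$ and $|q'|\le m2^{m-1}$.

For $0<\lambda<1/3$, the coefficient of $(e_0)_{[\lambda]}$ in $\bar z$ is

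$$-\frac{(1-\lambda)\theta}{1-2\lambda}\cdot\frac{q(\theta)-q(\theta_\lambda)}{(\theta-\theta_\lambda)\,q(\theta_\lambda)}.$$

This is a polynomial bounded by $m2^m(T+1)^{2m}$ on the unit disc.

For $\lambda\ge1/3$, the coefficient is $\phi_\lambda$. Since $|1-2\lambda|\le\lambda$, it is holomorphic on $|\theta|<1$ and bounded by $6$ on $|\theta|\le3/4$.

By (11), all these bounds and $1/\tau$ are $e^{O(\Delta)}$. Orthogonality of the eigenspaces and Cauchy's estimates finish the proof. □

The third lemma is a dimension-free form of Whitney's extension theorem.

**Lemma 6** (Wells 1973; Azagra et al. 2018, Theorem 3.4) *Let $S\subset\mathbb R^d$, $f:S\to\mathbb R$, $G:S\to\mathbb R^d$ and $\varrho>0$ satisfy*

$$\|G(x)-G(y)\|\le\varrho\|x-y\|,\qquad|f(y)-f(x)-\langle G(x),y-x\rangle|\le\varrho\|x-y\|^2$$

*for all $x,y\in S$. Then some $\psi:\mathbb R^d\to\mathbb R$ with $5\varrho$-Lipschitz gradient has $\psi=f$ and $\nabla\psi=G$ on $S$. If the data are semialgebraic, so is $\psi$.*

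The cited theorem gives an extension with $M$-Lipschitz gradient whenever

$$f(y)-f(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\tfrac M4\|x-y\|^2-\tfrac1{4M}\|G(x)-G(y)\|^2$$

on $S$. Our hypotheses imply this for $M=5\varrho$. The extension is, up to a quadratic, the convex envelope of an infimum of quadratics indexed by $S$. These operations preserve semialgebraicity.

We now prove the theorem. Fix $\beta=A^{-4}$, which depends only on $T$ and $\kappa$. Run the algorithm on the base problem as in Lemma 4, and use the resulting $q$ in (15). Note that $A\ge T^{10}$.

**The new path.** For $|\theta|\le1/2$, define

$$\omega=\beta^2q\,b^\top\bar z',\qquad g=1-\sqrt{1+2\omega},\qquad\bar s=\theta(1-g),$$

$$\Gamma(\theta)=\big(\bar s,\ \bar Y(\bar s),\ \beta\bar z\big),\qquad G(\theta)=\big(g,\ 0,\ \beta qb\big),\qquad f(\theta)=-\tfrac12\theta g^2,\tag{16}$$

where $q$ and $\bar z$ are evaluated at $\theta$. The curve $\Gamma$ will be the PA path. The functions $f$ and $G$ will be the value and gradient of the modification along it.

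Lemma 5 gives $|\omega|\le A^{-6}\min(1,|q|)$ and $|\omega'|\le2A^{-6}$. Hence $g$ is holomorphic, with $|g|\le2|\omega|$ and $|g'|\le2|\omega'|$. Consequently

$$\|G\|\le2A^{-3}\min(1,|q|),\qquad\|G'\|\le2A^{-3},\tag{17}$$

$$\|\Gamma(\theta)-(\theta,0,0)\|\le\tfrac1{10},\qquad\|\Gamma'(\theta)-(1,0,0)\|\le\tfrac1{10}.\tag{18}$$

The function $g$ was chosen to make the values and gradients compatible. Since $\omega=g^2/2-g$, for real $\theta$ we have

$$\langle G,\Gamma'\rangle=g(1-g-\theta g')+\omega=-\tfrac12g^2-\theta gg'=f'.\tag{19}$$

**Hiding the modification.** Let $S$ consist of the queries and the arc $\Gamma([0,1/2])$. Assign the data $(0,0)$ to each query and $(f(\theta),G(\theta))$ to $\Gamma(\theta)$. We check the hypotheses of Lemma 6 with $\varrho=1/A$. Pairs of queries are trivial.

For two points on the arc, (18) gives $\|\Gamma(\theta_2)-\Gamma(\theta_1)\|\ge0.9|\theta_2-\theta_1|$. The gradient condition then follows from (17). By (19), the remainder in the value condition is

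$$\Big|\int_{\theta_1}^{\theta_2}\langle G(\theta)-G(\theta_1),\Gamma'(\theta)\rangle\,d\theta\Big|\le1.1A^{-3}|\theta_2-\theta_1|^2,$$

which is small enough.

For a query and a point on the arc, let $\delta_t=\|\Gamma(\theta)-x^{(t)}\|$. We have $\bar s\in[0,1]$, and $|q'|\le m$ on $[0,1]$. By (13),

$$|q(\theta)|\le|q(\bar s)|+m|g|\le A(\delta_t+\|G\|).$$

Together with (17), this gives $\|G\|\le4A^{-2}\delta_t$. As $|f|\le\|G\|^2$, both remainders are at most $|f|+\|G\|\delta_t\le A^{-1}\delta_t^2$. This also shows that the data agree if a query lies on the arc.

Let $\psi$ be the semialgebraic extension from Lemma 6, and put

$$l=l^0+\psi.$$

Since $5/A\le\mu/2$, (12) shows that $l$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Both $\psi$ and $\nabla\psi$ vanish at every query, and the penalties are unchanged. The algorithm therefore makes the same queries and returns the same point on $l+r$ as on the base problem.

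**Verification of the PA path.** Let $0<\eta\le1$, $\theta=\eta/(1+\eta)$ and $x=\Gamma(\theta)$. By (18), $\|x\|^2<1/2$, so $\chi=1$ near $x$. The term (10) has zero gradient at $x$. Put

$$y=\big(1-g,\ 0,\ \beta(e_0-qb)\big),\qquad\nu=-\nabla l(x)=y-(\bar s,0,\beta\bar z).$$

By (15) and (16), $\nu_{[\lambda]}=(1-\phi_\lambda)y_{[\lambda]}$ for every eigenvalue $\lambda$. Thus $\nu\perp\ker W$. Since $0\le\phi_\lambda\le1$, we also have $\|\nu\|\le\|y\|\le2$.

Let $w=x+\eta\nu$. Formula (14) gives $\lambda(\phi_\lambda+\eta(1-\phi_\lambda))=\eta(1-\phi_\lambda)$. As $W$ annihilates the $Y$-block, it follows that

$$Ww=\eta\nu.$$

The point $\Gamma(0)=(0,\bar Y(0),\beta(e_0)_{[0]})$ lies in $\ker W$. Therefore

$$\tfrac12\big(\|N_1w\|^2+\|N_2w\|^2\big)=\langle w,Ww\rangle=\eta\langle\Gamma(\theta)-\Gamma(0),\nu\rangle+\eta^2\|\nu\|^2\le8\eta^2.$$

So $\|N_kw\|\le4\eta$, which gives $P^\eta_{r_k}(w)=w-N_kw$. The average of the two proximal points is $w-Ww=x$. By (2),

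$$\hat x(\eta)=\Gamma\big(\eta/(1+\eta)\big)\qquad(0<\eta\le1).$$

By (3), $x^*=\Gamma(0)$, and $\|x^*\|\le1$.

For complex $|\eta|\le1/3$ we have $|\theta|\le1/2$. On this disc the path is holomorphic, and it is bounded by $1$ by (18). Cauchy's estimate gives $\|c_j\|\le3^j$, so $\sum_{j\ge1}\|c_j\|6^{-j}\le1$. The problem thus belongs to $\mathcal C(\kappa)$.

Finally, $(e_0)_{[0]}=\frac1{T+1}\sum_je_j$. The last $z$-coordinate of $x^*$ is therefore $\beta/(T+1)$, while that of the output is zero by Lemma 4(a). Hence

$$\|x_{\rm out}-x^*\|\ge\frac\beta{T+1}\ge e^{-5C_0\Delta},\qquad\Delta=6^{1/4}\sqrt{T\log T/\sqrt\kappa}.\qquad\square$$
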